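# A SHORT PROOF OF CRITICALITY FOR THE GENERALIZED PROXIMAL LINEARIZED ALGORITHM FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Souza, Oliveira and Soubeyran on cluster points of their proximal linearized algorithm with a quasi distance for a DC function $f=g-h$. Reflecting the test point through the current iterate removes the subgradient of $h$ from the analysis. One passage to the limit and one convex optimality condition then show that every cluster point in the interior of the domain of $h$ is critical. This covers all cluster points when $h$ is finite. A boundary cluster point is critical too if the chosen subgradients are bounded along a subsequence converging to it. The original proof uses this boundedness, and an example shows that without it the theorem as printed is false. The same results hold for the inexact algorithm. The quasi distance need only be bounded above by a multiple of the Euclidean distance, and the step sizes bounded away from zero.

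Keywords: Proximal point algorithm, DC functions, quasi distance, critical points, majorization-minimization.

MSC[2010]: 90C26, 49M37, 65K10, 49J52

## 1. INTRODUCTION

The proximal point method of Martinet [1] and Rockafellar [2] minimizes a convex function by solving a sequence of regularized problems. For a difference $f=g-h$ of convex functions, one may linearize $h$ at the current iterate and take a proximal step on what remains; see [3, 4, 5, 6]. The usual conclusion is that cluster points are critical, meaning that $\partial g$ and $\partial h$ intersect there.

Motivated by models in which changing position has an asymmetric cost, Moreno et al. [7] used a quasi distance as regularization. Souza, Oliveira and Soubeyran [8] combined this idea with the linearization of $h$. Their main result is the criticality of cluster points, for an exact algorithm [8, Theorem 3] and an inexact one [8, Theorem 6]. (All our statements about this work concern the preprint [8]; we have not consulted the journal version [9].) Since a squared quasi distance may be nonconvex and nonsmooth, their proof uses a fuzzy sum rule and a product rule for limiting subgradients. It also needs vanishing steps, a convergent subsequence of subgradients, and the closedness of the graphs of $\partial g$ and $\partial h$.

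Shorter arguments are known for related methods. Razaviyayn et al. [10, Theorem 1] use the monotonicity of the objective values to pass to the limit in a majorization inequality. They require a jointly continuous majorant with the same directional derivatives as $f$, and linearizing a nonsmooth $h$ gives neither property. The closest argument we know is that of Le Thi et al. [11, Theorem 3.1(b) and Remark 2], for the DC algorithm with or without a quadratic regularization. They extract a limit $\hat w$ of bounded subgradients and pass to the limit twice, once to obtain $\hat w\in\partial h(\hat x)$ and once to obtain $\hat w\in\partial g(\hat x)$.

The goal of this paper is to prove the theorem of [8] without taking any limit of subgradients. We borrow the monotonicity argument from [10, 11] and apply it to the majorant

$$y\longmapsto g(y)+h(2x-y)-2h(x)+c\|y-x\|^2,$$

which involves neither the chosen subgradient nor the quasi distance. Where $h$ is continuous, this majorant is continuous in $x$, and the optimality condition for $y=x$ to minimize it is exactly the criticality of $x$. The underlying fact, that $g'(x;d)+h'(x;-d)$ is the support function of $\partial g(x)-\partial h(x)$ for finite $g$ and $h$, is standard. We have not found this majorant used in a convergence proof.

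One correction to [8] is unavoidable. There $h$ may take the value $+\infty$, and the subgradients are claimed to be bounded along every convergent subsequence of iterates. This holds when the limit is interior to the domain of $h$. On the boundary both the claim and the theorem can fail, as an adaptation of an example of Niu [12] shows. We prove the theorem at every interior cluster point and deduce it at every cluster point where the claim holds. Thus we cover all cases in which the original argument applies.

Section 2 lists the two facts of convex analysis that we use. Section 3 contains the proof. Section 4 treats boundary cluster points, Section 5 treats the inexact algorithm, and Section 6 concludes.

## 2. Preliminaries

We write $\Gamma_0(\mathbb R^n)$ for the proper lower semicontinuous convex functions from $\mathbb R^n$ to $\mathbb R\cup\{+\infty\}$, and $\partial$ for the subdifferential of convex analysis.

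### 2.1. Subdifferential theory.

**Proposition 1.** *A proper convex function on $\mathbb R^n$ is continuous on the interior of its domain.*

*Proof.* See [13, Theorem 10.1]. □

**Proposition 2.** *Let $f_1,\dots,f_m$ be proper convex functions, with $f_1$ finite at $x$ and the others finite near $x$. If $x$ is a local minimizer of their sum, then $0\in\partial f_1(x)+\dots+\partial f_m(x)$.*

*Proof.* By convexity the minimum is global, so $0\in\partial(f_1+\dots+f_m)(x)$. Every neighborhood of $x$ meets the relative interior of $\operatorname{dom}(f_1)$, so the sum rule [13, Theorem 23.8] applies. □

### 2.2. Difference of convex functions.

Throughout, $f=g-h$ with $g,h\in\Gamma_0(\mathbb R^n)$ and $\operatorname{dom}(g)\subset\operatorname{dom}(h)$, and $f=+\infty$ outside $\operatorname{dom}(g)$. As in Section 2.2 of [8] and in the proofs given there, $x$ is a *critical point* of $f$ if

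$$\partial g(x)\cap\partial h(x)\neq\emptyset .$$

### 2.3. Quasi distance.

In [8], $q$ is a quasi distance satisfying $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$ for some $\alpha,\beta>0$. We allow any function $q$ such that

$$0\le q(x,y)\le\beta\|x-y\|\qquad\forall x,y\in\mathbb R^n. \tag{1}$$

## 3. Generalized proximal linearized algorithm

**Algorithm 1 (GPLA)**

Step 1: Choose $x^0\in\operatorname{int}(\operatorname{dom}(h))$ and positive numbers $\lambda_k$ with $\lambda:=\inf_k\lambda_k>0$.

Step 2: Choose $w^k\in\partial h(x^k)$, and put $\ell_k(y)=h(x^k)+\langle w^k,y-x^k\rangle$.

Step 3: Choose

$$x^{k+1}\in\arg\min_{y\in\mathbb R^n}\Big\{g(y)-\ell_k(y)+\frac1{2\lambda_k}q^2(x^k,y)\Big\}, \tag{2}$$

and repeat from Step 2 with $k+1$ in place of $k$.

**Remark 1.** Subproblem (2) differs from that of [8] by the constant $h(x^k)$. Our results concern any run in which these choices can be made. If the run is stopped because $x^{k+1}=x^k$, we extend it by repeating $x^k$, $w^k$ and $\lambda_k$. Since $g$ is proper, (2) gives $x^{k+1}\in\operatorname{dom}(g)$. After discarding $x^0$, we may therefore assume $\{x^k\}\subset\operatorname{dom}(g)$.

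Set $c=\beta^2/(2\lambda)$. The next inequality is all we need from the algorithm.

**Proposition 3.** *A sequence generated by GPLA satisfies, for all $k$ and all $y\in\mathbb R^n$,*

$$f(x^{k+1})\le g(y)+h(2x^k-y)-2h(x^k)+c\|y-x^k\|^2. \tag{3}$$

*Proof.* Using $\ell_k\le h$, and then (2) and (1), we get

$$f(x^{k+1})\le g(x^{k+1})-\ell_k(x^{k+1})\le g(y)-\ell_k(y)+c\|y-x^k\|^2. \tag{4}$$

Since $\ell_k$ is affine and $\ell_k(x^k)=h(x^k)$,

$$-\ell_k(y)=\ell_k(2x^k-y)-2h(x^k)\le h(2x^k-y)-2h(x^k). \tag{5}$$

Substituting (5) in (4) gives (3). □

**Theorem 1.** *Let $\{x^k\}$ be generated by GPLA or, more generally, be any sequence in $\operatorname{dom}(g)$ satisfying (3). Then every cluster point $\hat x\in\operatorname{int}(\operatorname{dom}(h))$ is a critical point of $f$. In particular, if $h$ is finite, every cluster point is critical.*

*Proof.* Taking $y=x^k$ in (3) shows that $\{f(x^k)\}$ is nonincreasing. By Proposition 1, $f$ is lower semicontinuous at $\hat x$. Hence $f(\hat x)\le f(x^{k+1})<+\infty$ for all $k$, and we may replace the left side of (3) by $f(\hat x)$.

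Fix $y$ so close to $\hat x$ that $2\hat x-y\in\operatorname{int}(\operatorname{dom}(h))$, and let $k\to\infty$ along a subsequence converging to $\hat x$. By Proposition 1,

$$f(\hat x)\le g(y)+h(2\hat x-y)-2h(\hat x)+c\|y-\hat x\|^2 .$$

The right side is a sum of convex functions of $y$, and it equals $f(\hat x)$ at $y=\hat x$. So $\hat x$ is a local minimizer of this sum, and Proposition 2 gives $0\in\partial g(\hat x)-\partial h(\hat x)$. □

**Remark 2.** Several hypotheses of [8] were not used: the triangle inequality for $q$, the lower bound on $q$, the upper bound on $\lambda_k$, and the lower bound on $f$. We also did not need $x^{k+1}-x^k\to0$ or any bound on $w^k$. The choice $q\equiv0$ is allowed and gives the classical DC algorithm.

## 4. Cluster points on the boundary

We first show that [8, Theorem 3] needs a restriction when $\hat x\notin\operatorname{int}(\operatorname{dom}(h))$. The example adapts to GPLA the one given for the DC algorithm in [12, Remark 1].

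**Example 1.** Let $n=1$, $q(x,y)=|x-y|$, $\lambda_k=1$ and $x^0=1$. For $x\geq 0$ put

$$g(x)=\tfrac32x^2-\sqrt x,\qquad h(x)=-2\sqrt x,$$

and let both functions be $+\infty$ for $x<0$. Both $g$ and $f$ are bounded below, and all hypotheses of [8] hold. If $x^k>0$, the objective in (2) is strictly convex, with derivative

$$4y-\frac1{2\sqrt y}+\frac1{\sqrt{x^k}}-x^k\qquad(y>0).$$

This vanishes at $y=x^k/4$. Hence $x^k=4^{-k}\to0$ and $w^k=-2^k$. Since $\partial h(0)=\emptyset$, the limit is not critical.

Unbounded subgradients are the only obstruction, as we now deduce from Theorem 1.

**Theorem 2.** *Let $\{x^k\}$ be generated by GPLA. If $x^{k_j}\to\hat x$ and $\{w^{k_j}\}$ is bounded, then $\hat x$ is a critical point of $f$. In particular, a point at which the algorithm stops is critical.*

*Proof.* Write $z^j=x^{k_j}$, $L=\sup_j\|w^{k_j}\|$ and $H=\sup_j\ell_{k_j}$. Then $H$ is convex, $H\le h$, and $H(z^j)=h(z^j)$. Moreover $H$ is finite, because $\ell_{k_j}(y)\le h(z^0)+L\|y-z^0\|$.

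As $\{f(x^k)\}$ is nonincreasing, $(g-H)(z^{j+1})\le f(x^{k_j+1})$. For $k=k_j$, inequality (5) holds with $H$ in place of $h$. Combining these two facts with (4), we see that $\{z^j\}$ satisfies (3) for the pair $(g,H)$. Theorem 1 gives some $w\in\partial g(\hat x)\cap\partial H(\hat x)$.

Finally, $h(\hat x)\le\liminf_j h(z^j)=H(\hat x)$ by Proposition 1. So $H\le h$ with equality at $\hat x$, and therefore $w\in\partial h(\hat x)$. □

**Remark 3.** One cannot rescue the printed theorem by reading "critical" as $0\in\partial_Lf(\hat x)$, where $\partial_L$ is the limiting subdifferential. Following [12, Example 3], take $g(x)=x^2+\max\{x,0\}$ and $h(x)=\max\{-x,0\}$. With $x^0=w^0=0$ the algorithm stops at $0$, although $f(x)=x^2+x$ has derivative $1$ there.

## 5. Inexact version

The inexact algorithm IGPLA of [8] fixes $\sigma\in[0,1)$ and replaces (2) by the requirement that, for all $y\in\mathbb R^n$,

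$$g(y)-g(x^{k+1})-\langle w^k,y-x^{k+1}\rangle\ge\frac{1-\sigma}{2\lambda_k}\big[q^2(x^k,x^{k+1})-q^2(x^k,y)\big]. \tag{6}$$

It also imposes a bound on a subgradient residual, which we do not need.

**Theorem 3.** *Let $\{x^k\}$ be generated by IGPLA, and let $x^{k_j}\to\hat x$. If $\hat x\in\operatorname{int}(\operatorname{dom}(h))$, or if $\{w^{k_j}\}$ is bounded, then $\hat x$ is a critical point of $f$.*

*Proof.* After rearrangement, (6) is condition (2) with $\lambda_k$ replaced by $\lambda_k/(1-\sigma)\ge\lambda$. Apply Theorems 1 and 2. □

## 6. Conclusions

For both algorithms of [8], criticality of cluster points in the interior of $\operatorname{dom}(h)$ follows from the single inequality (3), the continuity of convex functions and the convex sum rule. Boundary cluster points approached with bounded subgradients reduce to this case. Hence a cluster point can fail to be critical only if it lies on the boundary of $\operatorname{dom}(h)$ and $\|w^{k_j}\|\to\infty$ along every subsequence converging to it. Example 1 shows that this exception does occur for GPLA.
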